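# An Approximation Scheme for Detecting Independent Cascades in Undirected Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a network laid out in the plane, how close can an efficient algorithm come to the best sensor placement? Is the factor $1-1/e$ obtained from submodularity the limit, or can the layout be exploited even though every outbreak takes a different random route?

We answer these questions for the detection likelihood of independent cascades on undirected networks. For planar networks, and more generally for networks excluding a fixed minor, we give a randomized polynomial-time algorithm that achieves a $1-\varepsilon$ fraction of the optimum, for every fixed $\varepsilon>0$. The transmission probabilities and the distribution of the source are arbitrary, and the budget is never exceeded. We assume that sensor costs differ by at most a fixed factor, and that every node can hold a sensor (or, more generally, that the optimum is at least inverse polynomial).

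In particular, influence maximization under the undirected independent cascade model has a polynomial-time approximation scheme on these networks. On general undirected networks it is APX-hard.

**Keywords:** Sensor placement; Influence maximization; Planar graphs; Local search; Percolation.

## 1. INTRODUCTION

We study the problem of choosing a few nodes of a network so that a randomly spreading outbreak is likely to reach one of them.

Leskovec et al. [16] showed that the natural objectives for this problem are submodular, and derived constant-factor algorithms. They also observed that their placements were much closer to optimal than the guarantees predicted. Their guarantees make no use of the shape of the network. Yet many networks that one wants to monitor, such as pipe systems, roads, or adjoining farms, are planar or nearly so.

For deterministic covering problems, planarity often leads to approximation schemes. Outbreak detection is harder, because its objective is an *average* over scenarios, and an average of planar structures can be arbitrary. For example, put the source at the center of a star, allow sensors on the leaves, and let each scenario contaminate a prescribed set of leaves. This is the general maximum coverage problem, for which beating $1-1/e$ by a constant is NP-hard [9].

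In this paper, we show that the obstacle disappears when transmissions are independent and undirected. The main contributions are:

- We give a polynomial-time approximation scheme for detection likelihood on undirected networks that exclude a fixed minor, for costs of bounded ratio and with all nodes available (Theorem 1). It includes influence maximization [12] on these networks. To our knowledge, the best published polynomial-time guarantee, even for planar networks with unit costs, was $1-1/e+c$ for a small constant $c$ [13].
- We derive an online bound that compares any placement with any competitor through exchanges of boundedly many sensors (Theorem 3).
- We prove three properties of undirected cascades that may be useful elsewhere. On minor-free networks, sensors can be divided into small groups *before* the cascade is drawn. On all networks, sensors that are rarely connected to each other give an almost concave score. Also on all networks, an outbreak that evades some sensors can seldom owe this to an unlikely absence of transmissions.

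We assume nothing about the distance from an epidemic threshold. This matters, because at a threshold the score can come mostly from rare, very large cascades. The last two properties deal with that case.

## 2. OUTBREAK DETECTION

### 2.1 Problem statement

Let $G=(V,E)$ be an undirected graph on $n$ nodes. Each edge $e$ is *open* with probability $p_e$, independently of the others. We write $v\leftrightarrow A$ if an open path, possibly of length zero, joins $v$ to a node of $A$. The *cluster* $C(v)$ is the set of nodes joined to $v$.

An outbreak starts at a node $v$ drawn from a distribution $\mu$ and reaches $C(v)$. The *detection likelihood* of a placement $A$ is
$$R(A)=\sum_v\mu(v)\Pr(v\leftrightarrow A).$$
This function is nondecreasing and submodular.

Sensors may be placed on a candidate set $\mathcal S\subseteq V$. A sensor at $s$ has cost $c(s)\in[1,W]$. Given a budget $B\ge1$, we want to attain
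$$\mathrm{OPT}=\max\{R(A):A\subseteq\mathcal S,\ c(A)\le B\}.$$
We may assume $c(\mathcal S)>B$. Since $R$ is estimated by simulation, we need a known bound $0<R_0\le\mathrm{OPT}$. If every node is an affordable candidate, then $R_0=1/n$ works.

The graph is *$K_h$-minor-free* if the complete graph $K_h$ cannot be obtained from it by deletions and contractions. Planar graphs are $K_5$-minor-free.

### 2.2 Properties of the model

We use the following known results. An event is *increasing* if opening edges preserves it, and *decreasing* if closing edges preserves it.

**(F1) Harris' inequality [11].** Two increasing events are positively correlated, and so are two decreasing events.

**(F2) The BK inequality [2].** For increasing events $\mathcal A$ and $\mathcal B$, the probability that they are witnessed by disjoint sets of open edges is at most $\Pr(\mathcal A)\Pr(\mathcal B)$.

**(F3) Conditional association [1].** Conditioned on $v\not\leftrightarrow Q$, any two increasing functions of the set of open edges in the cluster of $v$ are positively correlated.

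**(F4) Sparsity (Mader).** A simple $K_h$-minor-free graph on $k$ nodes has at most $a_hk$ edges, where $a_h$ depends only on $h$.

**(F5) Separators [8].** Take a finite family of connected node sets in a $K_h$-minor-free graph, with repetitions allowed. If their intersection graph has $m\ge1$ edges, then one can delete at most $c_h\sqrt m$ of its vertices so that each remaining component has at most two thirds of the vertices. This was stated by Lee [15], and a corrected proof is given in [8].

To *explore from $v$*, we maintain the set $U$ of nodes joined to $v$ by revealed open edges, starting from $U=\{v\}$. Each step reveals the first unrevealed edge, in a fixed order, that has exactly one end in $U$. When there is no such edge, $U=C(v)$ and later steps do nothing. Let $\mathcal F_i$ be the information after $i$ steps. Given $\mathcal F_i$, the unrevealed edges are still independent, with their original probabilities.

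## 3. PROPOSED ALGORITHM

The algorithm spends a small part of the budget greedily, so that no single further sensor is worth much. It spends the rest by local search. Let $0<\varepsilon\le1/14$, and let $b$ be the constant $b(h,\lceil W/\varepsilon\rceil,\varepsilon^2/W)$ of Theorem 3 below.

**Algorithm 1.**

1. Put $\alpha=\varepsilon R_0/B$. Simulate $\lceil2n/\alpha^2\rceil$ outbreaks, and let $\widehat R(A)$ be the fraction of them that $A$ detects.
2. If $B<W/\varepsilon$, try all feasible placements and return the best one under $\widehat R$.
3. Starting from $P=\emptyset$, add a candidate with the largest marginal gain under $\widehat R$, and repeat until $|P|=\ell:=\lceil\varepsilon B/W\rceil$.
4. Round the costs up to multiples of $\varepsilon$, and call the result $\hat c$. Put $B'=B-c(P)$ and $L=\emptyset$.
5. While some $L'\subseteq\mathcal S$ has $|L\triangle L'|\le b$, $\hat c(L')\le B'$ and $\widehat R(P\cup L')>\widehat R(P\cup L)$, replace $L$ by $L'$.
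6. Return $P\cup L$.

### 3.1 Bounds for the algorithm

**THEOREM 1.** *Fix $h$, $W$ and $\varepsilon\in(0,1/14]$. Let $G$ be undirected and $K_h$-minor-free, with arbitrary $p_e$ and $\mu$, and with costs in $[1,W]$. Algorithm 1 runs in time polynomial in the input size and $1/R_0$. It returns a placement $A$ with $c(A)\le B$, and with probability at least $1-2^{-n}$,*
$$R(A)\ge(1-14\varepsilon)\,\mathrm{OPT}.$$

The theorem covers every minor-closed class of networks except the class of all networks, where the problem is APX-hard [13, 19]. The dependence on $1/\varepsilon$ cannot be made polynomial either.

**THEOREM 2.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm achieves ratio $1-\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, even for planar $G$, uniform $\mu$, unit costs and $\mathcal S=V$.*

*Proof.* Finding an independent set of size $k$ in a cubic planar graph is NP-hard [17]. Take such a graph, with $m=3n/2$ edges, and put $B=k$ and $p_e=p=n^{-4}$. Splitting according to whether zero, one or more edges are open gives
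$$nR(A)=|A|+p(1-p)^{m-1}\,\mathrm{cut}(A)+\text{err},\qquad 0\le\text{err}\le nm^2p^2/2 .$$
An independent set of size $k$ has cut $3k$, and any other feasible set has cut at most $3k-2$. The values of $nR$ therefore differ by at least $p$. So accuracy $\varepsilon=n^{-5}/2$ finds an independent set of size $k$ whenever one exists. ∎

### 3.2 Online bounds for any placement

Theorem 1 rests on the following bound, which does not depend on how the placement was found.

**THEOREM 3.** *For all positive integers $h,W$ and all $\varepsilon\in(0,1)$ there is a constant $b=b(h,W,\varepsilon)$ with the following property. Let $G$ be undirected and $K_h$-minor-free, with costs in $\{1,\dots,W\}$. For placements $P,L,O$, put*
$$g(A)=R(P\cup A)-R(P),\qquad X=L\cup O,$$
*and suppose that $g(\{s\})\le\lambda$ for all $s\in X$. Then $X$ has a partition into groups $X_1,\dots,X_q$ of size at most $b$ such that the placements $L_j=(L\setminus X_j)\cup(O\cap X_j)$ satisfy $c(L_j)\le\max\{c(L),c(O)\}$ and*
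$$g(O)-g(L)\le\sum_j\big(g(L_j)-g(L)\big)+\varepsilon\big(\lambda|X|+R(P)\big).\tag{1}$$

We prove Theorem 3 in Sections 4 and 5. We first show that it implies the guarantee.

*Proof of Theorem 1.* By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ we have $|\widehat R(A)-R(A)|\le\alpha$ for all $A\subseteq V$. Assume this holds. Each iteration of Step 5 detects at least one more simulated outbreak, and $B<nW$, so the running time is polynomial. Step 2 loses at most $2\alpha\le2\varepsilon\,\mathrm{OPT}$.

Now suppose $B\ge W/\varepsilon$. Then $c(P)\le2\varepsilon B$, and the output is feasible. Since $\widehat R$ is submodular, every marginal gain after Step 3 is at most $\widehat R(P)/\ell$. Hence every candidate satisfies
$$g(\{s\})\le\frac{\mathrm{OPT}+\alpha}{\ell}+2\alpha\le\lambda:=\frac{2W\,\mathrm{OPT}}{\varepsilon B}.$$

Let $O^*$ be optimal. Order it arbitrarily, and let $a_s$ be the marginal gain of $s$, under $g$, over its predecessors. Then $\sum_{s\in O^*}a_s=g(O^*)$, and $g(O)\ge\sum_{s\in O}a_s$ for all $O\subseteq O^*$. Sort $O^*$ by decreasing $a_s/\hat c(s)$, and let $O$ be the longest prefix with $\hat c(O)\le B'$. Either $O=O^*$ or $\hat c(O)\ge(1-4\varepsilon)B$. Since $\hat c(O^*)\le(1+\varepsilon)B$, in both cases $g(O)\ge(1-5\varepsilon)g(O^*)$.

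Apply Theorem 3 to the final $L$, with the integer costs $\hat c/\varepsilon$ and accuracy $\varepsilon^2/W$. Each $L_j$ is an allowed move in Step 5, so $g(L_j)-g(L)\le2\alpha$. Also $q\le|X|\le2B$ and $\lambda|X|+R(P)\le5W\,\mathrm{OPT}/\varepsilon$. Thus $g(O)-g(L)\le9\varepsilon\,\mathrm{OPT}$, and
$$R(P\cup L)\ge R(P)+(1-5\varepsilon)g(O^*)-9\varepsilon\,\mathrm{OPT}\ge(1-14\varepsilon)\,\mathrm{OPT}.\qquad∎$$

## 4. THREE PROPERTIES OF CASCADES

### 4.1 Grouping sensors before the cascade is drawn

In one realization, the clusters are disjoint connected sets, so a separator theorem applies to them. We need a single partition that works for most realizations. The point of the next proof is that clusters from *different* realizations meet no more often than clusters in the *same* realization touch.

**LEMMA 4.** *For all $h,K$ and $\delta>0$ there is an $r$ with the following property. In a $K_h$-minor-free network, every $X\subseteq V$ has a partition into groups of size at most $r$ such that*
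$$\sum_{s\in X}\Pr\big(|C(s)\cap X|\le K\text{ and }C(s)\text{ meets two or more groups}\big)\le\delta|X|.$$

*Proof.* Call a connected node set $S$ *small* if $1\le|S\cap X|\le K$. Give it the mass $w(S)=\Pr(S\text{ is a cluster})$, and ignore sets of mass zero. The total mass of the small sets is at most $|X|$. We first show that
$$\sum_{S,S'\text{ small},\ S\cap S'\ne\emptyset}w(S)w(S')\le(2a_h+1)K^2|X|.\tag{2}$$

Say that two sets *touch* if they intersect or an edge of $G$ joins them. Let $C'(t)$ be the cluster of $t$ in an independent realization. If $S$ and $S'$ do not touch, the events $C(s)=S$ and $C(t)=S'$ depend on disjoint sets of edges. So the probability of being small and not touching is the same for the pair $C(s),C'(t)$ as for the pair $C(s),C(t)$.

For $s\in X$, the event that $C(s)$ is small is decreasing. By (F1), the first pair is at most as likely as the second to consist of two small sets. Subtracting, for all $s,t\in X$,
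$$\Pr\big(C(s),C'(t)\text{ are small and touch}\big)\le\Pr\big(C(s),C(t)\text{ are small and touch}\big).$$
The sum of the left sides over $s,t$ is at least the left side of (2). In one realization, contracting the small clusters and deleting all other nodes gives a minor of $G$ with at most $|X|$ nodes. By (F4), the sum of the right sides is at most $(2a_h+1)K^2|X|$. This proves (2).

Put $\beta=\delta/(3K)$ and $\Delta=(2a_h+1)K^2/\beta$. We discard small sets in three rounds, losing mass at most $\beta|X|$ in each.

*Round 1.* Discard every set that intersects sets of total mass more than $\Delta$. By (2), this loses at most $\beta|X|$.

*Round 2.* Choose $w_0\ge200c_h^2\Delta$ with $8c_h\sqrt{\Delta/w_0}\le\beta$. Consider any subfamily of the remaining sets with mass $w\ge w_0$. Replace each $S$ in it by $\lceil Jw(S)\rceil$ copies, for a large integer $J$. The intersection graph of the copies has at most $J^2\Delta w$ edges, so (F5) gives a separator with at most $c_hJ\sqrt{\Delta w}$ copies.

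Discard the sets all of whose copies lie in the separator. This loses mass at most $c_h\sqrt{\Delta w}$. Each component of the intersection graph of the other sets has mass at most $\frac23w+c_h\sqrt{\Delta w}+O(1/J)\le\frac34w$.

Start with the whole family, and repeat this on the components until every resulting family has mass below $w_0$. Charge each loss to the members of the family being split, in proportion to their mass. The total charge per unit of mass is at most
$$c_h\sqrt{\Delta/w_0}\,\sum_{i\ge0}(3/4)^{i/2}\le\beta.$$
Sets in different final families are disjoint.

*Round 3.* Call $s\in X$ *faint* if the sets that contain it after Round 2 have total mass below $\beta$. Discard all sets that contain a faint node.

Each faint node forms its own group. For each final family of Round 2, the other nodes of $X$ in its sets form one group, of size at most $Kw_0/\beta$. A small set that was never discarded meets only one group. The sum in the lemma is therefore at most $K\cdot3\beta|X|=\delta|X|$. ∎

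### 4.2 Rarely connected sensors give an almost concave score

Lemma 4 does not suffice by itself. A cluster that joins two groups is rare, but it may contain so many potential sources that such clusters dominate the score. The next lemma shows that they do no harm: they behave as if the groups were reached independently, each with small probability.

Let $G$ be any undirected network, and let $Y_1,\dots,Y_q$ be disjoint node sets with subsets $A_j^0,A_j^1\subseteq Y_j$. For $x\in[0,1]$, form $A_x$ by taking, independently for each $j$, the set $A_j^1$ with probability $x$ and the set $A_j^0$ otherwise.

Label each ordered pair $(s,t)$ of nodes from different sets $Y_j$ as *near* or *far*, in any way. Let $\pi_j$ be the probability that $s\leftrightarrow t$ for some far pair with $s\in Y_j$.

**LEMMA 5.** *Fix a node $v$ and $\eta\in(0,1/2)$. Put $D(x)=\Pr(v\leftrightarrow A_x)$ and*
$$\mathcal E=\frac1\eta\sum_j\pi_j\Pr(v\leftrightarrow Y_j)+\sum_{(s,t)\text{ near}}\Pr(v\leftrightarrow s,\ v\leftrightarrow t).$$
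*Then $D(x)\ge(1-2\eta)\big((1-x)D(0)+xD(1)\big)-\mathcal E$.*

*Proof.* Delete edges of probability zero. Replace every other edge by a path of edges whose probabilities are at least $1/2$ and have the original probability as their product.

Next, attach to $v$ a new path of $k$ edges of probability $1/2$, where $2^{-k}<\eta$, and move the source to its other end. This multiplies both $D$ and $\mathcal E$ by $2^{-k}$. We may thus assume that $\Pr(v\leftrightarrow Y_j)<\eta$ for all $j$.

Explore from $v$. The martingale $\Pr(v\leftrightarrow Y_j\mid\mathcal F_i)$ cannot increase when an edge is found closed, and it at most doubles when an edge is found open. Let $\tau_j$ be the first time it is at least $\eta$, and call $j$ *triggered* if $\tau_j<\infty$. We note three facts:

- At time $\tau_j$ the martingale is below $2\eta<1$. Hence $U\cap Y_j=\emptyset$ up to and including that time.
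- If $j$ is never triggered, then $v\not\leftrightarrow Y_j$.
- By optional stopping, $\Pr(\tau_j<\infty)\le\Pr(v\leftrightarrow Y_j)/\eta$.

Fix sets $A_j\subseteq Y_j$ with union $A$. Put $a_j=\Pr(v\leftrightarrow A_j\mid\mathcal F_{\tau_j})$ if $j$ is triggered, and $a_j=0$ otherwise. We claim that
$$0\le\Pr(v\not\leftrightarrow A)-\mathbb E\prod_j(1-a_j)\le\mathcal E.\tag{3}$$

List the triggered indices $j_1,j_2,\dots$ by time, breaking ties by index. Let $A^{(i)}$ be the union of the $A_j$ with $j\notin\{j_1,\dots,j_i\}$, and put
$$H_i=\mathbf 1\{v\not\leftrightarrow A^{(i)}\}\prod_{l\le i}(1-a_{j_l}).$$
If $j_i$ does not exist, put $H_i=H_{i-1}$. Then $H_0=\mathbf 1\{v\not\leftrightarrow A\}$ and $H_q=\prod_j(1-a_j)$.

Condition on the exploration up to the time at which $j=j_i$ is triggered. The conditional expectation of $H_{i-1}-H_i$ is a factor in $[0,1]$ times the conditional covariance of the events $U\leftrightarrow A_j$ and $U\leftrightarrow A^{(i)}$. These are increasing events of the unrevealed edges. By (F1), the covariance is nonnegative. By (F2), it is at most the probability that both events occur but have no disjoint witnesses.

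Suppose this happens. Take open paths from $U$ to $A_j$ and from $U$ to $A^{(i)}$, each meeting $U$ only in its first node. They share an edge, and hence a node outside $U$. Their ends $s\in Y_j$ and $t\notin Y_j$ therefore lie in $C(v)$ and are joined by an open path that avoids $U$.

No edge of $G-U$ has been revealed. So the conditional probability that such a pair exists and is far is at most $\pi_j$. Summed over $i$, far pairs thus contribute at most $\sum_j\pi_j\Pr(\tau_j<\infty)$. Near pairs contribute at most the expected number of near pairs inside $C(v)$. This proves (3).

The times $\tau_j$ do not depend on the choice of the $A_j$, so we can average (3) over $A=A_x$. This gives
$$D(x)\le\widetilde D(x)\le D(x)+\mathcal E,\qquad\text{where }\widetilde D(x)=1-\mathbb E\prod_j\big(1-a_j(x)\big),$$
and each $a_j(x)\in[0,2\eta]$ is a random affine function of $x$.

Write $S=\sum_ja_j(x)$ and $\Pi=\prod_j(1-a_j(x))$. From $1-a^2\le(1-a)e^a\le1$ we get
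$$0\le e^{-S}-\Pi\le e^{-S}\sum_ja_j(x)^2\le2\eta Se^{-S}\le2\eta(1-e^{-S})\le2\eta(1-\Pi).$$
The function $D^*(x)=\mathbb E(1-e^{-S})$ is concave, and it therefore lies between $(1-2\eta)\widetilde D(x)$ and $\widetilde D(x)$. Hence
$$D(x)+\mathcal E\ge D^*(x)\ge(1-x)D^*(0)+xD^*(1)\ge(1-2\eta)\big((1-x)D(0)+xD(1)\big).\qquad∎$$

### 4.3 Undetected outbreaks seldom depend on luck

We will apply Lemma 5 after removing the clusters of the sensors already placed. A further sensor is then worth little on average. However, its worth could come entirely from rare realizations in which those clusters are unusually small. The next lemma rules this out. It also holds on every undirected network.

**LEMMA 6.** *Let $v$ be a node, let $Q,X\subseteq V$, and let $\mathcal D_s$ be a decreasing event for each $s\in X$. For every $\Lambda>0$,*
$$\Pr\big(v\not\leftrightarrow Q,\text{ and }\mathcal D_s\text{ occurs for some }s\in C(v)\cap X\big)\le\frac4\Lambda\Pr(v\leftrightarrow Q)+e^{\Lambda/2}\sum_{s\in X}\sqrt{\Pr(\mathcal D_s)}\,\Pr(v\leftrightarrow s,\ v\not\leftrightarrow Q).$$

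*Proof.* Replace each edge with $p_e<1$ by parallel edges of probability at most $1/2$, such that at least one of them is open with probability $p_e$. The events $\mathcal D_s$ remain decreasing.

Explore from $v$, and put $d_i=\Pr(v\not\leftrightarrow Q\mid\mathcal F_i)$. We may assume $d_0>0$. Define
$$\chi_i=\mathbb E\big[(d_{i+1}/d_i-1)^2\mid\mathcal F_i\big],$$
with $\chi_i=0$ if $d_i=0$. The sum $\chi=\sum_i\chi_i$ measures the risk of detection that the outbreak has run.

*Outbreaks with high risk.* Finding an edge open cannot increase $d_i$, and finding it closed at most doubles $d_i$. On $[0,2]$ we have $z\ln z\ge(z-1)+(z-1)^2/4$. Therefore
$$\mathbb E[d_{i+1}\ln d_{i+1}\mid\mathcal F_i]-d_i\ln d_i\ge d_i\chi_i/4.$$
The final value of $d_i$ is $0$ or $1$. Summing over $i$ gives
$$\mathbb E\big[\chi\,\mathbf 1\{v\not\leftrightarrow Q\}\big]=\sum_i\mathbb E[d_i\chi_i]\le-4d_0\ln d_0\le4(1-d_0).$$
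So $\Pr(v\not\leftrightarrow Q,\ \chi>\Lambda)\le(4/\Lambda)\Pr(v\leftrightarrow Q)$.

*Outbreaks with low risk.* Fix $s$ such that $\mathcal G=\{v\leftrightarrow s,\ v\not\leftrightarrow Q\}$ has positive probability, and put $y_i=\Pr(\mathcal D_s\mid\mathcal F_i)$. Consider a history that is compatible with $\mathcal G$, and let $e$ be the next edge to be revealed.

The edge $e$ is open exactly when it is an open edge of the cluster of $v$. By (F3), applied given $\mathcal F_i$, it is at least as likely to be open given $\mathcal G$ as given only $v\not\leftrightarrow Q$. Since $\mathcal D_s$ is decreasing, $y_{i+1}$ is no larger when $e$ is open than when it is closed. Hence
$$\mathbb E\big[\sqrt{y_{i+1}}\mid\mathcal F_i,\mathcal G\big]\le\mathbb E\big[\sqrt{y_{i+1}}\mid\mathcal F_i,\ v\not\leftrightarrow Q\big]=\mathbb E\Big[\frac{d_{i+1}}{d_i}\sqrt{y_{i+1}}\,\Big|\,\mathcal F_i\Big]\le\sqrt{(1+\chi_i)\,y_i},$$
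where the last step is the Cauchy–Schwarz inequality.

It follows that $\sqrt{y_i}\,\exp(-\frac12\sum_{l<i}\chi_l)$ is a supermartingale under $\Pr(\cdot\mid\mathcal G)$. The finished exploration determines both $\mathcal G$ and $\chi$. If $y$ is the final value of $y_i$, then
$$\Pr(\mathcal D_s,\ \chi\le\Lambda\mid\mathcal G)=\mathbb E\big[y\,\mathbf 1\{\chi\le\Lambda\}\mid\mathcal G\big]\le e^{\Lambda/2}\,\mathbb E\big[\sqrt y\,e^{-\chi/2}\mid\mathcal G\big]\le e^{\Lambda/2}\sqrt{\Pr(\mathcal D_s)}.$$
Multiply by $\Pr(\mathcal G)$, sum over $s$, and add the bound for high risk. ∎

## 5. PROOF OF THE ONLINE BOUND

We now prove Theorem 3. Put $\Gamma=\lambda|X|+R(P)$, and fix the constants
$$\zeta=\frac{\varepsilon}{12},\quad x_0=\frac{\varepsilon^2}{72},\quad\gamma=\frac{\varepsilon x_0}{18},\quad\eta=\frac\gamma2,\quad\Lambda=\frac4\gamma,\quad M=\frac{e^{\Lambda}}{\gamma^2}.$$

### 5.1 Setting aside outbreaks that reach many sensors

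For $N\subseteq X$, put $Q=P\cup N$, and define for $s,t\in X$
$$\rho(s,t)=\Pr(s\leftrightarrow t,\ s\not\leftrightarrow Q),\qquad\kappa(s,t)=\sum_v\mu(v)\Pr(v\leftrightarrow s,\ v\leftrightarrow t,\ v\not\leftrightarrow Q).$$

Choose $N$ by including each node of $X$ independently with probability $\zeta$. A cluster with $k$ nodes of $X$ avoids $N$ with probability $(1-\zeta)^k$, and $k(1-\zeta)^k\le1/\zeta$. So for each $s$, the expectations of $\sum_t\rho(s,t)$ and $\sum_t\kappa(s,t)$ are at most $1/\zeta$ and $\lambda/\zeta$. By Markov's inequality, we can fix an $N$ with
$$|N|\le4\zeta|X|,\qquad\sum_{s,t}\rho(s,t)\le\frac{4|X|}\zeta,\qquad\sum_{s,t}\kappa(s,t)\le\frac{4\Gamma}\zeta.\tag{4}$$

Until the last step we work with
$$f(A)=\sum_v\mu(v)\Pr(v\leftrightarrow A,\ v\not\leftrightarrow Q)$$
in place of $g$. Note that $f(\{s\})\le\lambda$ for $s\in X$, and that $R(Q)\le\Gamma$.

### 5.2 Choosing the groups

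By (4), $\sum_s\Pr(s\not\leftrightarrow Q,\ |C(s)\cap X|>K)\le4|X|/(\zeta K)$. Combine this, for $K=\lceil8/(\zeta\delta)\rceil$, with Lemma 4 at accuracy $\delta/2$. For every $\delta>0$ we obtain an integer $r(\delta)$, depending only on $h,\varepsilon,\delta$, and a partition of $X$ into groups of size at most $r(\delta)$ with
$$\sum_s\Pr\big(s\not\leftrightarrow Q,\ C(s)\text{ meets two or more groups}\big)\le\delta|X|.\tag{5}$$
Applying a union bound inside the group of $s$, we deduce that for every $\theta\le\delta/r(\delta)$,
$$\sum_s\Pr\big(s\not\leftrightarrow Q,\text{ and }s\leftrightarrow t\text{ for some }t\in X\text{ with }\rho(s,t)<\theta\big)\le2\delta|X|.\tag{6}$$
Statement (6) no longer refers to a partition.

Starting from $\theta_0=1$, define
$$r_i=r(\gamma\theta_i),\qquad b_i=2Wr_i^2,\qquad\delta_i=\frac{\gamma\eta}{2Mb_i},\qquad\theta_{i+1}=\min\Big\{\frac{\theta_i}2,\frac{\delta_i}{r(\delta_i)}\Big\}.$$
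Let $I=\lceil4/(\zeta\gamma)\rceil$ and $b=\max_{i<I}b_i$. These numbers depend only on $h,W,\varepsilon$. By (4), some $i<I$ satisfies
$$\sum_{(s,t):\ \theta_{i+1}\le\rho(s,t)<\theta_i}\kappa(s,t)\le\gamma\Gamma.\tag{7}$$
Fix this $i$, and take the partition given by (5) for $\delta=\gamma\theta_i$.

We next merge groups to balance their costs. To each group $Y$ assign the integer $c(O\cap Y)-c(L\cap Y)$, which lies in $[-k,k]$ for $k=Wr_i$. Add $|c(O)-c(L)|$ dummy terms, all equal to $1$ or all equal to $-1$, so that the total is zero.

Such a list splits into blocks that have sum zero and at most $2k$ terms. To find one block, start with any term and keep adding a term whose sign is opposite to that of the running sum. Until the running sum vanishes, it takes at most $2k-1$ different values. So within $2k$ terms it vanishes or repeats, and either case yields a block. Remove the block and continue.

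Merge the groups within each block, and call the results $X_1,\dots,X_q$. They have size at most $b_i$, and (5) still holds for them. The difference $c(L_j)-c(L)$ is minus the sum of the dummy terms in the block. Hence $c(L_j)\le\max\{c(L),c(O)\}$.

### 5.3 Interpolating between the two placements

Form $A_x$ by taking, independently for each $j$, the set $O\cap X_j$ with probability $x$ and the set $L\cap X_j$ otherwise. Put $\Phi(x)=\mathbb Ef(A_x)$. We claim that
$$\Phi(x)\ge(1-x)\Phi(0)+x\Phi(1)-6\gamma\Gamma.\tag{8}$$

Let $Z$ be the union of the clusters of the nodes of $Q$. Given $Z$, the edges of $G-Z$ are independent with their original probabilities, and they determine the clusters of all nodes outside $Z$. For $s\in X$, put
$$u_s(Z)=\sum_{v\notin Z}\mu(v)\Pr\nolimits_{G-Z}(v\leftrightarrow s),$$
with $u_s(Z)=0$ if $s\in Z$. Then $\mathbb Eu_s(Z)=f(\{s\})\le\lambda$. Opening edges enlarges $Z$, and so cannot increase $u_s(Z)$. Thus $\mathcal D_s=\{u_s(Z)>M\lambda\}$ is a decreasing event of probability at most $1/M$.

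Given $Z$, we *drop* $s$ if $\mathcal D_s$ occurs, or if $\rho(s,t)\ge\theta_i$ for some $t$ in another group. By (5), at most $\gamma|X|$ nodes are dropped for the second reason. Now use Lemma 6, averaged over $v$, for the first reason. The probability that the outbreak avoids $Q$ and reaches a dropped node is at most
$$\gamma\lambda|X|+\frac4\Lambda R(Q)+\frac{e^{\Lambda/2}}{\sqrt M}\lambda|X|\le3\gamma\Gamma.\tag{9}$$

Let $Y_j$ consist of the nodes of $X_j\setminus Z$ that are not dropped. Define $\Phi^\circ$ like $\Phi$, but counting only detections by nodes of $\bigcup_jY_j$. By (9), $0\le\Phi-\Phi^\circ\le3\gamma\Gamma$.

Every pair $(s,t)$ from different sets $Y_j$ has $\rho(s,t)<\theta_i$. Call it far if $\rho(s,t)<\theta_{i+1}$, and near otherwise. Apply Lemma 5 in $G-Z$ to each $v\notin Z$, with $A_j^0=L\cap Y_j$ and $A_j^1=O\cap Y_j$. Multiply by $\mu(v)$, sum over $v$, and average over $Z$. There are three losses.

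- The factor $1-2\eta$ loses at most $2\eta\lambda|X|\le\gamma\Gamma$.
- The near pairs lose at most $\gamma\Gamma$, by (7).
- For every $Z$ we have $\sum_{v\notin Z}\mu(v)\Pr_{G-Z}(v\leftrightarrow Y_j)\le b_iM\lambda$, because no node of $Y_j$ was dropped. Also $\mathbb E\sum_j\pi_j\le2\delta_i|X|$, by (6). So the far pairs lose at most $(b_iM\lambda/\eta)\cdot2\delta_i|X|\le\gamma\Gamma$.

Hence $\Phi^\circ(x)\ge(1-x)\Phi^\circ(0)+x\Phi^\circ(1)-3\gamma\Gamma$, and (8) follows.

### 5.4 From concavity to exchanges

Consider an outbreak that reaches exactly the subset $T$ of $X$. The probability that $A_x$ misses $T$ is a product of at most $|T|$ affine functions from $[0,1]$ to $[0,1]$. Its second derivative is therefore at most $|T|^2$ in absolute value. Averaging over the outbreaks that avoid $Q$ and using (4), we get $|\Phi''|\le4\Gamma/\zeta$.

By Taylor's theorem and (8),
$$\Phi'(0)\ge\frac{\Phi(x_0)-\Phi(0)}{x_0}-\frac{2x_0\Gamma}\zeta\ge\Phi(1)-\Phi(0)-\frac{6\gamma\Gamma}{x_0}-\frac{2x_0\Gamma}\zeta.$$
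Each of the last two terms equals $\varepsilon\Gamma/3$. Since $\Phi'(0)=\sum_j(f(L_j)-f(L))$, we obtain
$$f(O)-f(L)\le\sum_j\big(f(L_j)-f(L)\big)+\tfrac23\varepsilon\Gamma.\tag{10}$$

It remains to pass from $f$ to $g$. They differ only on outbreaks that avoid $P$ and reach $N$. These have probability $g(N)\le\lambda|N|\le\varepsilon\Gamma/3$.

For one such outbreak, let $\phi(A)\in\{0,1\}$ indicate whether $A$ detects it. We claim that
$$\phi(O)-\phi(L)\le\sum_j\big(\phi(L_j)-\phi(L)\big)+1.$$
If $\phi(L)=0$, every term of the sum is nonnegative. If $\phi(L)=1$, the left side is at most $0$ and at most one term equals $-1$. Integrating over these outbreaks and adding (10) proves (1). ∎

## 6. DISCUSSION AND RELATED WORK

### 6.1 Relationship to Influence Maximization

In the independent cascade model [12] with $p_{uv}=p_{vu}$, each edge is tried at most once. The set activated by a seed set $A$ is therefore distributed as the union of the clusters of $A$. For uniform $\mu$, the expected influence is $nR(A)$, and other choices of $\mu$ give node weights. Theorem 1 thus yields the following.

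**COROLLARY 7.** *For every fixed $h$, choosing $k$ seeds to maximize the expected influence under the undirected independent cascade model has a randomized polynomial-time approximation scheme on $K_h$-minor-free networks. The edge probabilities and nonnegative node weights are arbitrary, and $k$ is part of the input.*

### 6.2 Related work

**Optimizing submodular functions.** Leskovec et al. [16] formulated outbreak detection as budgeted submodular maximization, for which the ratio $1-1/e$ is achievable [20] and optimal [9]. Their online bound uses the gains from adding single sensors. Theorem 3 uses the gains from bounded exchanges.

**Cascades on special networks.** Khanna and Lucier [13] proved that the greedy algorithm beats $1-1/e$ by a constant on undirected networks. Bharathi, Kempe and Salek [3] gave an approximation scheme for trees.

**Local search and separators.** The analysis of local search through separators is due to Mustafa and Ray [18] and to Chan and Har-Peled [5]. Cohen-Addad, Klein and Mathieu [7] applied it to clustering in minor-free metrics. Chaplick et al. [6] applied it to maximum coverage with planar exchange graphs. Both papers balance groups in order to respect a budget, as we do in Section 5.2. Bhore, Chan and Manurangsi [4] beat $1-1/e$ for further geometric set systems. These results concern one fixed set system or metric, whereas our objective averages over exponentially many.

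**Percolation inequalities.** The independence of clusters that do not touch, used in Lemma 4, is standard. Lemma 5 was suggested by Gladkov's inequalities [10], which use explorations to bound three-point connection probabilities by two-point ones. Lemma 6 is related to the work of Kozma and Nitzan [14]. They use (F3) to study when a cluster that reaches a well-connected set must also reach a target. We do not use their conjectures.

## 7. CONCLUSIONS

In this paper, we showed that $1-1/e$ is not the limit for detecting undirected independent cascades on planar and other minor-free networks. When all nodes are available and costs have bounded ratio, a short greedy phase followed by local search comes within any fixed fraction of the optimal detection likelihood, in polynomial time.

The result has definite limits. The constant $b$ produced by the proof is very large, so the theorem determines what polynomial time can achieve and does not give a practical running time. The proof does not cover directed cascades, the detection time and population affected objectives, or costs of unbounded ratio.

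Only Lemma 4 uses the excluded minor. The scheme therefore extends to any class of undirected networks for which that lemma holds.

## 8. REFERENCES

[1] J. van den Berg, O. Häggström, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms*, 29, 2006.

[2] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Applied Probability*, 22, 1985.

[3] S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. In *WINE*, 2007.

[4] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[5] T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48, 2012.

[6] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. In *ESA*, 2018.

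[7] V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. In *FOCS*, 2016.

[8] J. Davies, P. Rzążewski, J. Spalding-Jamieson, and B. Walczak. Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792, 2026.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.

[10] N. Gladkov. Percolation inequalities and decision trees. arXiv:2408.08457, 2024.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

[12] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[13] S. Khanna and B. Lucier. Influence maximization in undirected networks. In *SODA*, 2014.

[14] G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

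[15] J. R. Lee. Separators in region intersection graphs. In *ITCS*, 2017.

[16] J. Leskovec, A. Krause, C. Guestrin, C. Faloutsos, J. VanBriesen, and N. Glance. Cost-effective outbreak detection in networks. In *KDD*, 2007.

[17] B. Mohar. Face covers and the genus problem for apex graphs. *J. Combinatorial Theory, Series B*, 82, 2001.

[18] N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44, 2010.

[19] G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: Towards closing the $(1-1/e)$ gap. In *EC*, 2019.

[20] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32, 2004.
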